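\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}

\title[Almost sure growth with a prescribed second-moment kernel]{Almost sure growth of stochastic delay equations with a prescribed second-moment kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Consider a linear It\^o equation with instantaneous drift, one Brownian motion and finitely many discrete delays in the diffusion. Its second moments solve a Volterra equation, and their growth rate $\alpha$ is determined by the drift matrix and the Volterra kernel. We show that, in every dimension, the supremum of the top almost sure exponent over all such equations with the same drift and kernel is exactly $\alpha/2$, and that $N$ delays suffice to come within $O(1/N)$ of it. The order $1/N$ is optimal when the noise acts along a single direction and the Volterra equation has a characteristic root. Consequently, as a test for almost sure stability based on these data, the mean-square criterion of Appleby and Tai can be relaxed at most on its boundary. For noise along a single direction we find the exact relaxation. As examples, we obtain scalar delay equations with solutions that have the mean and covariance of $e^{B(t)-t/2}$ but grow almost surely at rates arbitrarily close to $1/2$, and we show that one delay can destroy almost sure stability without altering the drift or the kernel.
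\end{abstract}
\maketitle

\section{Introduction}
A linear stochastic equation may be almost surely stable while its second moments grow. For equations without delay the relation between the two kinds of stability is classical; see Khasminskii \cite{Khasminskii} and Arnold \cite{Arnold}. The standard illustration is the geometric Brownian motion $e^{B(t)-t/2}$. Its root mean square grows at rate $1/2$, and its paths decay at rate $1/2$.

Less is known about sample paths when the diffusion is delayed, because the equation need not generate a stochastic flow. Mohammed and Scheutzow construct a Lyapunov spectrum for equations that do generate one \cite{MS1}, and estimate growth rates in a number of examples \cite{MS2}. Scheutzow \cite{Scheutzow} proves that the nonzero solutions of $dX(t)=X(t-1)\,dB(t)$ share a finite deterministic growth rate.

The mean-square theory is more complete. Appleby, Mao and Riedle \cite{AMR} treat scalar equations by a renewal argument. For systems with instantaneous drift and one delay in the diffusion, Appleby and Tai \cite{AT} derive a matrix Volterra equation for the second moments. From its kernel and the drift matrix they obtain the dominant mean-square asymptotics and, under an accessibility condition, an exact stability criterion. Criteria in terms of the spectral radius of a positive map are given by Bamieh \cite{Bamieh} for discrete-time feedback systems and by Briat \cite{Briat} for a large class of equations on Hilbert spaces.

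Our question is how much the criterion of \cite{AT} can be weakened if only almost sure stability is wanted and the same data are used. We answer it for equations with finitely many discrete delays, by finding the fastest pathwise growth compatible with a given drift and kernel. We know of no earlier result on this extremal problem.

The problem is suggested by a formula in \cite{AT}. For the diffusion coefficient $\Sigma_0X(t)+\Sigma_1X(t-\tau)$ and drift matrix $A$, the delayed matrix enters the kernel only through an operator $\Theta$, which can be rewritten as a difference of tensor squares:
\[
\Theta=(\Sigma_0e^{A\tau}+\Sigma_1)^{\otimes2}-(\Sigma_0e^{A\tau})^{\otimes2}.
\]
Replacing $\Sigma_1$ by $-\Sigma_1-2\Sigma_0e^{A\tau}$ therefore leaves the kernel unchanged. For instance, the scalar equations
\begin{equation}\label{eq:pair}
dX(t)=X(t)\,dB(t),\qquad dX(t)=\bigl(X(t)-2X(t-\tau)\bigr)\,dB(t)
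\end{equation}
have the same kernel for every $\tau$. Further delays allow this change of sign to be repeated.

We work with the equation
\begin{equation}\label{eq:model}
dX(t)=AX(t)\,dt+\sum_{j=0}^J\Sigma_jX(t-\tau_j)\,dB(t),\qquad t>0.
\end{equation}
Here $A,\Sigma_j\in\R^{d\times d}$, $0=\tau_0<\tau_1<\dots<\tau_J$, and $B$ is a scalar Brownian motion with filtration $(\cF_t)$. We say that \eqref{eq:model} has $J$ delays. The history $\psi\in\cC=C([-\tau_J,0];\R^d)$ is deterministic, and $X_t\in\cC$ denotes the segment of the solution at time $t$. Following \cite{AT}, put
\[
G(t)=\sum_{\tau_j\leq t}\Sigma_je^{A(t-\tau_j)},\qquad \Gamma(t)=G(t)\otimes G(t),
\]
and let $\alpha_A$ be twice the largest real part of an eigenvalue of $A$. Let $\widehat\Gamma_s$ be the Laplace transform of $\Gamma$, restricted to symmetric tensors. Write $c_s(z)=\det(I-\widehat\Gamma_s(z))$, let $\cZ_s$ be the set of zeros of $c_s$ in $\Re z>\alpha_A$, and set
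\[
\alpha=\sup\bigl(\{\alpha_A\}\cup\{\Re z:z\in\cZ_s\}\bigr).
\]
The criterion of \cite[Theorem~4.3]{AT} requires that $A$ be Hurwitz and that $c_s(z)\neq0$ for $\Re z\geq0$. This amounts to $\alpha<0$.

We call two equations of the form \eqref{eq:model} \emph{equivalent} if they have the same $A$ and the same $\Gamma$. The \emph{top exponent} $\lambda$ of an equation is the infimum of the constants $\ell$ such that $\limsup_{t\to\infty}t^{-1}\log|X(t)|\leq\ell$ almost surely for every $\psi$. Fix an equation, and let $\lambda_N$ be the supremum of the top exponents of all equivalent equations with at most $N$ delays. We prove that
\begin{equation}\label{eq:main1}
\frac\alpha2-\frac CN\leq\lambda_N\leq\frac\alpha2\qquad(N>J),
\end{equation}
with no assumption on the coefficients. Say that the equation has a \emph{single channel} if the ranges of all the $\Sigma_j$ lie in one line. This covers scalar equations of any order written as first-order systems. If there is a single channel and $\cZ_s\neq\varnothing$, we prove the matching bound
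\begin{equation}\label{eq:main2}
\lambda_N\leq\frac\alpha2-\frac cN\qquad(N>J).
\end{equation}
The constants $C,c>0$ depend on the fixed equation. In particular, whenever $\alpha>0$ some equivalent equation has an almost surely unbounded solution.

The proof has three steps. A Perron--Frobenius eigenvector of $\widehat\Gamma_s(\alpha)$ first gives a positive martingale $M$, whose decay measures the gap between pathwise and mean-square growth. We then estimate this decay from both sides by means of quartic functionals of the conditional forecast of the diffusion coefficient. The decay is slow when a normalised version of $G$ has a uniformly small Fourier transform. Finally, we make that transform small by multiplying $G$ by Rudin--Shapiro signs \cite{Rudin}, which does not affect $\Gamma$.

Several of the tools are borrowed. The calculus for forecasts is that used for forward rates by Heath, Jarrow and Morton \cite{HJM}. Negative moments were used to bound pathwise growth from below by Mohammed and Scheutzow; see \cite[Propositions~1.2 and~1.3]{Scheutzow}. Our passage from a quartic estimate to a negative moment is modelled on the link between reverse H\"older and Muckenhoupt conditions for exponential martingales; see Kazamaki \cite{Kazamaki}.

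\section{Preliminaries and equivalent equations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\cC}$ for the supremum norm. Equation \eqref{eq:model} has a unique solution, and all its moments are locally bounded; see \cite{Mao}. Let $x_0(t)=e^{At}\psi(0)$ for $t\geq0$ and $x_0(t)=\psi(t)$ for $t<0$, and put
\[
Y(t)=\sum_{j=0}^J\Sigma_jX(t-\tau_j),\qquad y_0(t)=\sum_{j=0}^J\Sigma_jx_0(t-\tau_j).
\]
As in \cite[Theorems~2.1 and~3.1]{AT}, variation of constants and It\^o's isometry give
\begin{align}
X(t)&=x_0(t)+\int_0^te^{A(t-s)}Y(s)\,dB(s),\label{eq:X}\\
Y(t)&=y_0(t)+\int_0^tG(t-s)Y(s)\,dB(s),\label{eq:Y}\\
y&=y_0\otimes y_0+\Gamma*y,\qquad\text{where } y(t)=\E[Y(t)\otimes Y(t)].\label{eq:y}
\end{align}

We often use the fact that a nonnegative continuous local supermartingale with a deterministic initial value is a supermartingale with almost surely bounded paths. Let $L$ be a continuous local martingale with $L(0)=0$, and let $a>0$. Applying this fact to $\exp(-2aL-2a^2\langle L\rangle)$ gives
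\begin{equation}\label{eq:locmart}
\inf_{t\geq0}\bigl(L(t)+a\langle L\rangle(t)\bigr)>-\infty\qquad\text{a.s.}
\end{equation}

A \emph{sign function} is a right-continuous map $\varepsilon:[0,\infty)\to\{-1,1\}$ with finitely many jumps.

\begin{lemma}[Equivalent equations]\label{lem:class}
The equations equivalent to \eqref{eq:model} are exactly those in which $G$ is replaced by $\varepsilon G$ for a sign function $\varepsilon$. Every sign function with $k$ jumps arises from an equation with at most $J+k$ delays. Every equivalent equation with $N$ delays arises from a sign function with at most $J+N$ jumps.

For the history $\psi(\theta)=e^{A\theta}\xi$, where $\xi\in\R^d$, equivalent equations have the same $\E X(t)$ and $\E[X(t)X(s)^T]$ for all $s,t\geq0$.
\end{lemma}
\begin{proof}
We have $G(t)=\Lambda(t)e^{At}$, where
\begin{equation}\label{eq:Lambda}
\Lambda(t)=\sum_{\tau_j\leq t}\Sigma_je^{-A\tau_j}.
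\end{equation}
Conversely, any right-continuous step function $\Lambda$ with finitely many jumps defines an equation, through $\Sigma_0=\Lambda(0)$ and $\Sigma_j=(\Lambda(\tau_j)-\Lambda(\tau_j-))e^{A\tau_j}$ at its jump times. Two matrices have the same tensor square precisely when they agree up to sign. For two step functions, that sign can be taken constant between consecutive jump times of either function. This proves the first three assertions.

For the stated history, $y_0(t)=\Lambda(\infty)e^{At}\xi$. Thus equivalent equations have the same $y_0\otimes y_0$, and so the same $y$ by \eqref{eq:y}. The last assertion follows from \eqref{eq:X} and It\^o's isometry.
\end{proof}

\begin{lemma}\label{lem:path}
If $\sigma>\alpha_A$ and $\int_0^\infty e^{-\sigma t}|Y(t)|^2\,dt<\infty$ almost surely, then $e^{-\sigma t/2}X(t)$ is almost surely bounded.
\end{lemma}
\begin{proof}
The local martingale $L(t)=\int_0^te^{-\sigma s/2}Y(s)\,dB(s)$ converges almost surely, so it is bounded. The process $w(t)=e^{-\sigma t/2}X(t)-L(t)$ solves $w'=(A-\frac\sigma2I)(w+L)$. Since $A-\frac\sigma2I$ is Hurwitz, $w$ is bounded.
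\end{proof}

Identify symmetric tensors with symmetric matrices. Then $\widehat\Gamma_s(z)$ becomes
\[
\Phi_z(Q)=\int_0^\infty e^{-zt}G(t)QG(t)^T\,dt.
\]
For real $\sigma>\alpha_A$, let $r(\sigma)$ be the spectral radius of $\Phi_\sigma$. This map preserves the positive-semidefinite cone. By the Perron--Frobenius theorem for cones \cite[Chapter~1]{BP}, both $\Phi_\sigma$ and its adjoint have a positive-semidefinite eigenvector with eigenvalue $r(\sigma)$. The next lemma is the form of the spectral-radius criterion that we need; compare \cite{Bamieh,Briat}.

\begin{lemma}\label{lem:PF}
We have $r(\sigma)<1$ for $\sigma>\alpha$, and $\lambda\leq\alpha/2$. If $\cZ_s\neq\varnothing$, then $r(\alpha)=1$, $\alpha\in\cZ_s$, and there is a positive-semidefinite matrix $P\neq0$ with
\begin{equation}\label{eq:P}
\int_0^\infty e^{-\alpha t}G(t)^TPG(t)\,dt=P.
\end{equation}
\end{lemma}
\begin{proof}
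Since $\Phi_z\to0$ as $\Re z\to\infty$, the number $\alpha$ is finite and the continuous function $r$ tends to zero. Every solution of $r(\sigma)=1$ belongs to $\cZ_s$. Hence $r<1$ on $(\alpha,\infty)$. For $\sigma>\alpha$, iteration of \eqref{eq:y} and monotone convergence give
\[
\E\int_0^\infty e^{-\sigma t}|Y(t)|^2\,dt=\sum_{k\geq0}\tr\Phi_\sigma^k\Bigl(\int_0^\infty e^{-\sigma t}y_0(t)y_0(t)^T\,dt\Bigr)<\infty.
\]
Lemma~\ref{lem:path} now gives $\lambda\leq\alpha/2$.

For $u\in\R^d$ we have
\begin{equation}\label{eq:iterate}
\Phi_z^k(uu^T)=\int_{[0,\infty)^k}e^{-z(t_1+\dots+t_k)}ww^T\,dt_1\cdots dt_k,\qquad w=G(t_1)\cdots G(t_k)u.
\end{equation}
The norm of this matrix is at most $\tr\Phi_{\Re z}^k(uu^T)$. So if $r(\Re z)<1$, then $\Phi_z^k\to0$ and $z\notin\cZ_s$. When $\cZ_s\neq\varnothing$, continuity of $r$ therefore forces $r(\alpha)=1$. We take $P$ to be the corresponding eigenvector of the adjoint.
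\end{proof}

When there are no characteristic roots, the top exponent is the same for all equivalent equations.

\begin{lemma}\label{lem:empty}
If $\cZ_s=\varnothing$, then some solution satisfies $\limsup_{t\to\infty}e^{-\alpha t/2}|X(t)|>0$ almost surely. In particular, $\lambda=\alpha/2$.
\end{lemma}
\begin{proof}
Here $\alpha=\alpha_A$. Choose a real basis in which $A,\Sigma_0,\dots,\Sigma_J$ are block upper triangular and the matrices in each diagonal block have no common nontrivial invariant subspace. Select a diagonal block in which $A$ has an eigenvalue $\mu$ with $\Re\mu=\alpha/2$, and mark its objects with primes. If the history is supported in this block, the corresponding component of $X$ solves the primed equation.

By \eqref{eq:iterate}, $\tr(\Phi'_\sigma)^k(uu^T)\leq\tr\Phi_\sigma^k(uu^T)$ for $u$ in the block. Hence $\Phi'_\sigma$ has spectral radius less than one for $\sigma>\alpha$, and there are $Q_\sigma\geq0$ of trace one with $\Phi'_\sigma(Q_\sigma)\leq Q_\sigma$. Let $Q$ be a limit point as $\sigma\downarrow\alpha$. Fatou's lemma gives
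\[
\int_0^\infty e^{-\alpha t}G'(t)QG'(t)^T\,dt\leq Q.
\]
Since $G'$ is right-continuous, the nonzero space $U=\Ran Q$ is therefore contained in
\[
V=\Bigl\{u:\ G'(t)u\in U\text{ for all }t\geq0,\quad\int_0^\infty e^{-\alpha t}|G'(t)u|^2\,dt<\infty\Bigr\}.
\]
Let $u\in V$, and let $K$ be a value of the step function $\Lambda'$. Then $Ke^{A't}u\in U$ on an interval, and hence for all real $t$ by analyticity. It follows that $e^{A's}u\in V$ for all $s$. Taking differences in \eqref{eq:Lambda} also gives $\Sigma_j'u\in U\subseteq V$. Thus $V$ is a common invariant subspace, so it is the whole block.

We conclude that $e^{-\alpha t/2}\Lambda'(\infty)e^{A't}$ is square integrable. If $A'\xi=\mu\xi$ with $\Re\xi\neq0$, this forces $\Lambda'(\infty)\xi=0$. The diffusion coefficient then vanishes along $\Re(e^{\mu t}\xi)$, which therefore solves the primed equation and has the required growth.
\end{proof}

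\section{Pathwise estimates for a normalised Volterra equation}\label{sec:volterra}
In this section $g:[0,\infty)\to\R^{n\times n}$ and $z_0:[0,\infty)\to\R^n$ are measurable and bounded by multiples of $e^{-\vartheta t}$, where $\vartheta>0$. We assume that
\begin{equation}\label{eq:normal}
\int_0^\infty g(t)^Tg(t)\,dt=I_n,\qquad\int_0^\infty|z_0(t)|^2\,dt>0.
\end{equation}
Let $Z$ be a progressively measurable process, with all moments locally bounded, such that
\begin{equation}\label{eq:Z}
Z(t)=z_0(t)+\int_0^tg(t-s)Z(s)\,dB(s).
\end{equation}
Put $b=\sup_t\|g(t)\|$ and $\kappa=\sup_{\omega\in\R}\|\widehat g(i\omega)\|$. For $t,u\geq0$ define the forecast
\[
f_t(u)=\E[Z(t+u)\mid\cF_t]=z_0(t+u)+\int_0^tg(t+u-s)Z(s)\,dB(s),
\]
and set
\begin{gather*}
M(t)=\int_0^\infty|f_t(u)|^2\,du,\\
q_t(u)=\int_0^\infty g(v)^Tf_t(u+v)\,dv,\qquad\gamma(u)=\int_0^\infty g(v)^Tg(u+v)\,dv.
\end{gather*}
We usually suppress $t$, so that $f(0)=Z$. Integrals without limits are over $[0,\infty)$. We have
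\begin{equation}\label{eq:basic}
|q(u)|^2\leq M,\qquad\int|q|^2\leq\kappa^2M,\qquad\|\gamma(u)\|\leq1,\qquad\int\|\gamma\|^2\leq n\kappa^2.
\end{equation}
The first bound follows from \eqref{eq:normal} and the Cauchy--Schwarz inequality, and the second from Plancherel's theorem. The other two follow from these on replacing $f$ by $gw$ for unit vectors $w$.

Write $\cD F$ for the drift of an It\^o process $F$. For fixed $s$, the processes $f_t(s-t)$ and $q_t(s-t)$ are martingales in $t\in[0,s]$. Their diffusion coefficients are $g(s-t)Z(t)$ and $\gamma(s-t)Z(t)$. More generally, suppose that $\varphi_t(s-t)$ has drift $a_t(s-t)$ and diffusion coefficient $e_t(s-t)$, and let $\chi$ be a locally Lipschitz weight. Writing $\int\chi\varphi=\int_t^\infty\chi(s-t)\varphi_t(s-t)\,ds$ and using the stochastic Fubini theorem, we get
\begin{equation}\label{eq:rule}
d\int\chi\varphi=\Bigl(-\chi(0)\varphi(0)+\int(\chi a-\chi'\varphi)\Bigr)dt+\Bigl(\int\chi e\Bigr)dB.
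\end{equation}
The interchange is justified in every use below, because each $L^p(\Omega)$ norm of $f_t(u)$ and $q_t(u)$ is $O(e^{-\vartheta u})$, locally uniformly in $t$. We always take continuous versions of these integrals.

If $dU=\widetilde U\,dB$ and $dV=\widetilde V\,dB$, then
\[
\cD(|U|^2|V|^2)=|\widetilde U|^2|V|^2+|U|^2|\widetilde V|^2+4\langle U,\widetilde U\rangle\langle V,\widetilde V\rangle.
\]
Young's inequality therefore gives
\begin{equation}\label{eq:product}
\tfrac12|\widetilde U|^2|V|^2-7|U|^2|\widetilde V|^2\leq\cD(|U|^2|V|^2)\leq3|\widetilde U|^2|V|^2+3|U|^2|\widetilde V|^2.
\end{equation}

By \eqref{eq:rule} and \eqref{eq:normal}, $\cD M=-|Z|^2+\int|gZ|^2=0$, and $dM=2\langle q(0),Z\rangle\,dB$. Until $M$ first vanishes, we may write
\[
dM=M\beta\,dB,\qquad\beta=\frac{2\langle q(0),Z\rangle}{M}.
\]
The next lemma converts drift inequalities into information about $M$. Here and below, $O(1)$ denotes an almost surely finite random constant.

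\begin{lemma}\label{lem:average}
Let $F$ be an It\^o process driven by $B$, and let $K\geq1$ and $\delta\geq0$ be constants.
\begin{enumerate}
\item[(a)] Suppose that $0\leq F\leq KM^2$ and $\cD F\leq\delta M^2-4\langle q(0),Z\rangle^2$. Put $p=e^{-8K}$. Then almost surely $M$ never vanishes, and
\[
\E M(t)^{-p}\leq2e^{8\delta t}M(0)^{-p},\qquad\liminf_{t\to\infty}\frac{\log M(t)}t\geq-\frac{8\delta}p\quad\text{a.s.}
\]
\item[(b)] Suppose that $M$ never vanishes, that $|F|\leq KM^2$, and that $\cD F\geq(\xi-\delta-K\beta^2)M^2$ for a process $\xi\geq0$. Then
\[
\int_0^t\xi\,ds\leq(2K+4)e^{2K}\Bigl(\delta t+\int_0^t\beta^2\,ds\Bigr)+O(1).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
While $M>0$, put $w=F/M^2$, and let $\zeta$ be the diffusion coefficient of $w$. The product rule gives
\begin{equation}\label{eq:w}
\cD w=M^{-2}\cD F-w\beta^2-2\beta\zeta.
\end{equation}

(a) Let $\phi(w)=2-e^{-8w}$. On $[0,K]$ we have $1\leq\phi\leq2$, $8p\leq\phi'\leq8$ and $\phi''=-8\phi'$. For $W=M^{-p}\phi(w)$, It\^o's formula and \eqref{eq:w} give
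\begin{align*}
M^p\cD W&=\tfrac12p(p+1)\beta^2\phi+\phi'\,(\cD w-4\zeta^2-p\beta\zeta)\\
&\leq2p\beta^2+\phi'\,(\delta-\beta^2+3|\beta\zeta|-4\zeta^2)\\
&\leq2p\beta^2+\phi'\,(\delta-\tfrac7{16}\beta^2)\leq8\delta.
\end{align*}
Let $T_k$ be the first time at which $M\leq1/k$. The process $e^{-8\delta t}W(t)$ stopped at $T_k$ is a supermartingale, and $W\geq M^{-p}$. Hence $k^p\,\mathbb P(T_k\leq t)\leq2e^{8\delta t}M(0)^{-p}$, and $M$ never vanishes. Thus $e^{-8\delta t}W(t)$ is a supermartingale with bounded paths, which proves both estimates.

(b) By \eqref{eq:w} and the inequality $2|\beta\zeta|\leq4\beta^2+\zeta^2/4$,
\[
\cD e^w=e^w(\cD w+\tfrac12\zeta^2)\geq e^w\bigl(\xi-\delta-(2K+4)\beta^2+\tfrac14\zeta^2\bigr).
\]
With $L(t)=\int_0^te^w\zeta\,dB$, integration yields
\[
e^K\geq e^{-K}\int_0^t\xi\,ds-e^K\int_0^t\bigl(\delta+(2K+4)\beta^2\bigr)ds+L(t)+\tfrac14e^{-K}\langle L\rangle(t).
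\]
Now apply \eqref{eq:locmart}.
\end{proof}

For $h>0$, put
\[
\chi_h(u)=\max(1-u/h,0),\qquad H_1=\int\chi_h|f|^2,\qquad H_2=\int\chi_h^2|f|^2,
\]
so that $0\leq H_2\leq H_1\leq M$.

\begin{lemma}\label{lem:H}
If $b^2h\leq1/100$, then $\cD(MH_2)\leq\frac2hMH_1-\frac12M|Z|^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:rule}, $\cD H_2\leq\frac2hH_1-(1-b^2h)|Z|^2$. The diffusion coefficients of $M$ and $H_2$ have moduli at most $2\sqrt M|Z|$ and $2b\sqrt{hM}|Z|$. The claim follows from the product rule, since $1-b^2h-4b\sqrt h\geq1/2$.
\end{proof}

We first show that $M$ decays slowly when $\kappa$ is small.

\begin{theorem}[Lower estimate]\label{thm:lower}
There are absolute constants $p\in(0,1)$ and $C_0>0$ with the following property. Put $\Delta=b^2\min(1,nb^2\kappa^2)$. Then almost surely $M$ never vanishes, and
\[
\E M(t)^{-p}\leq2e^{pC_0\Delta t}M(0)^{-p},\qquad\liminf_{t\to\infty}\frac{\log M(t)}t\geq-C_0\Delta\quad\text{a.s.}
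\]
\end{theorem}
\begin{proof}
Put $\eta=nb^2\kappa^2$ and $h=1/(100b^2)$. Lemma~\ref{lem:H} gives
\begin{equation}\label{eq:MH}
\cD(MH_2)\leq200b^2M^2-\tfrac12M|Z|^2.
\end{equation}
Define
\[
F_1=\int|q|^2|f|^2,\qquad F_2=\iint\|\gamma(v)\|^2|f(u)|^2|f(u+v)|^2\,du\,dv.
\]
Both lie in $[0,M^2]$ by \eqref{eq:basic}. From \eqref{eq:rule} with $\chi=1$, the upper bound in \eqref{eq:product}, and \eqref{eq:basic}, we obtain
\begin{align*}
\cD F_1&\leq-|q(0)|^2|Z|^2+3|Z|^2\int\|\gamma\|^2|f|^2+3b^2\kappa^2M|Z|^2,\\
\cD F_2&\leq-|Z|^2\int\|\gamma\|^2|f|^2+6nb^2\kappa^2M|Z|^2.
\end{align*}
The integral terms cancel in $F_1+3F_2$, and so
\[
\cD(F_1+3F_2)\leq-|q(0)|^2|Z|^2+21\eta M|Z|^2.
\]
If $\eta\leq1$, take $F=4(F_1+3F_2)+168\eta MH_2$. If $\eta>1$, take $F=8MH_2$ and recall that $|q(0)|^2\leq M$. In both cases \eqref{eq:MH} gives
\[
0\leq F\leq184M^2,\qquad\cD F\leq33600\,\Delta M^2-4|q(0)|^2|Z|^2.
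\]
Lemma~\ref{lem:average}(a) completes the proof.
\end{proof}

In the opposite direction, for a scalar kernel, slow decay requires large total variation.

\begin{theorem}[Upper estimate]\label{thm:upper}
Let $n=1$ and $N\geq1$. Suppose that $|g(t)|\leq C_1e^{-\vartheta t}$, and that $g$, extended by zero to $\R$, has total variation at most $C_1N$. Then there is $c>0$, depending only on $C_1$ and $\vartheta$, such that
\[
\int_0^\infty e^{ct/N}Z(t)^2\,dt<\infty\qquad\text{a.s.}
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:lower}, $M$ never vanishes. Put $\rho=Z^2/M$, and define
\[
\ell=2C_1^2N,\qquad m=C_1^2/\vartheta,\qquad C_2=22e^{18},\qquad\nu=\vartheta/(4mC_2).
\]
Since $b\leq C_1$, we can choose $h=c_1/N$, with $c_1>0$ depending only on $C_1$ and $\vartheta$, so that
\[
\ell h\leq\tfrac12,\qquad b^2h\leq\tfrac1{100},\qquad\nu h\leq1,\qquad448b^2\ell h\leq\nu.
\]

We first bound the time integral of $\rho$ in terms of that of $\beta^2$. The variation hypothesis gives
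\[
\|g-g(\cdot-u)\|_{L^2}^2\leq2b\,\|g-g(\cdot-u)\|_{L^1}\leq\ell u.
\]
Hence $\gamma(u)\geq1-\ell u/2$ and $|q(u)-q(0)|^2\leq\ell uM$. On $[0,h]$ we therefore have $\gamma^2\geq1/2$ and $q^2\leq2q(0)^2+2\ell hM$. Let $F_3=\int\chi_hq^2f^2$. By \eqref{eq:rule}, the inequality $\chi_h'\leq0$, and the lower bound in \eqref{eq:product},
\[
\cD F_3\geq-q(0)^2Z^2+\tfrac14H_1Z^2-14b^2h\bigl(q(0)^2+\ell hM\bigr)Z^2.
\]
Since $4q(0)^2Z^2=\beta^2M^2$, our choice of $h$ gives
\[
8\cD F_3\geq2H_1Z^2-3\beta^2M^2-\tfrac14\nu hMZ^2.
\]
Formula \eqref{eq:rule} also gives $\cD H_1\geq H_1/h-Z^2$, whence
\[
\cD(H_1^2)\geq2H_1^2/h-2H_1Z^2.
\]
Put $F=8F_3+H_1^2-\nu hMH_2$, so that $|F|\leq9M^2$. The last two displays and Lemma~\ref{lem:H} yield
\begin{align*}
\cD F&\geq\tfrac14\nu hMZ^2+2H_1^2/h-2\nu MH_1-3\beta^2M^2\\
&\geq\bigl(\tfrac14\nu h\rho-\tfrac12\nu^2h-3\beta^2\bigr)M^2.
\end{align*}
By Lemma~\ref{lem:average}(b) with $K=9$,
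\begin{equation}\label{eq:rho}
\int_0^t\rho\,ds\leq2C_2\nu t+\frac{4C_2}{\nu h}\int_0^t\beta^2\,ds+O(1).
\end{equation}

Next we compare each of these integrals with $\log M$. We have $d\log M=\beta\,dB-\frac12\beta^2\,dt$, so \eqref{eq:locmart} gives
\begin{equation}\label{eq:beta}
\int_0^t\beta^2\,ds\leq-4\log M(t)+O(1).
\end{equation}
Let $R=\int e^{\vartheta u}f(u)^2\,du$, so that $R\geq M$. By \eqref{eq:rule},
\[
\cD R\leq-\vartheta R+mZ^2\leq(m\rho-\vartheta)R.
\]
Thus $R(t)\exp(\vartheta t-m\int_0^t\rho\,ds)$ is a nonnegative local supermartingale, and
\[
\log M(t)\leq-\vartheta t+m\int_0^t\rho\,ds+O(1).
\]
Inserting \eqref{eq:rho}, \eqref{eq:beta} and the value of $\nu$, we find
\[
\Bigl(1+\frac{16mC_2}{\nu h}\Bigr)\log M(t)\leq-\frac{\vartheta t}2+O(1).
\]
Since $h=c_1/N$, it follows that $\log M(t)\leq-2ct/N+O(1)$, where $c>0$ depends only on $C_1$ and $\vartheta$.

Finally, Theorem~\ref{thm:lower}, \eqref{eq:beta} and \eqref{eq:rho} show that $\int_0^t\rho\,ds$ grows at most linearly. As $Z^2=M\rho$, the assertion follows.
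\end{proof}

\section{Sign changes, the optimal rate and stability}
We use the Rudin--Shapiro sequence in the following form \cite[Theorem~I]{Rudin}: there are $e_0,e_1,\ldots\in\{-1,1\}$ such that
\begin{equation}\label{eq:RS}
\Bigl|\sum_{j=0}^{m-1}e_je^{ijx}\Bigr|\leq5\sqrt m\qquad(m\geq1,\ x\in\R).
\end{equation}

\begin{lemma}\label{lem:flat}
Let $g$ be matrix-valued and let $\vartheta>0$. Suppose that the supremum norm and the total variation of $g$ on $[k,k+1]$ are at most $C_1e^{-\vartheta k}$ for all integers $k\geq0$. Then for each integer $N\geq1$ there is a sign function $\varepsilon$ with at most $N$ jumps such that
\[
\sup_{\omega\in\R}\|\widehat{\varepsilon g}(i\omega)\|\leq CN^{-1/2},
\]
where $C$ depends only on $C_1$ and $\vartheta$.
\end{lemma}
\begin{proof}
Let $m_k=\lfloor(1-e^{-\vartheta})e^{-\vartheta k}N\rfloor$. If $m_k\geq1$, divide $[k,k+1)$ into $m_k$ equal cells, and give $\varepsilon$ the values $e_0,\dots,e_{m_k-1}$ on them. If $m_k=0$, put $\varepsilon=1$ on $[k,k+1)$. Jumps occur only at right endpoints of cells, so their number is at most $\sum_km_k\leq N$.

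For $x\in[k,k+1]$, consider $\int_k^x\varepsilon(t)e^{-i\omega t}\,dt$. If $m_k\geq1$, the complete cells contribute at most $5m_k^{-1/2}$ in modulus by \eqref{eq:RS}, and the remaining part contributes at most $m_k^{-1}$. If $m_k=0$, the modulus is at most one. In both cases it is at most
\[
9(m_k+1)^{-1/2}\leq9(1-e^{-\vartheta})^{-1/2}e^{\vartheta k/2}N^{-1/2}.
\]
Integration by parts bounds $\|\int_k^{k+1}\varepsilon(t)g(t)e^{-i\omega t}\,dt\|$ by $2C_1e^{-\vartheta k}$ times this quantity. Summing over $k$ proves the lemma.
\end{proof}

\begin{theorem}[Pathwise growth close to the mean-square rate]\label{thm:main}
Suppose $\cZ_s\neq\varnothing$. There is $C>0$ such that, for every integer $N>J$, some equivalent equation with at most $N$ delays satisfies
\[
\liminf_{t\to\infty}\frac1t\log\|X_t\|_{\cC}\geq\frac\alpha2-\frac CN\qquad\text{a.s.}
\]
for every history outside a proper closed subspace of its history space.
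\end{theorem}
\begin{proof}
Take $P$ from \eqref{eq:P}. Write $P=\Pi^T\Pi$, where $\Pi\in\R^{n\times d}$ has rank $n$, and let $\Pi^+$ be a right inverse of $\Pi$. By \eqref{eq:P} and right-continuity, every $G(t)$ maps $\ker\Pi$ into itself. Hence $g(t)=e^{-\alpha t/2}\Pi G(t)\Pi^+$ satisfies
\[
e^{-\alpha t/2}\Pi G(t)=g(t)\Pi,\qquad\int_0^\infty g(t)^Tg(t)\,dt=I_n.
\]
Fix $\vartheta\in(0,(\alpha-\alpha_A)/2)$. The function $g$ has finitely many jumps, and both $g$ and its piecewise derivative are $O(e^{-\vartheta t})$. Lemma~\ref{lem:flat} supplies a sign function $\varepsilon$ with at most $N-J$ jumps for which $\varepsilon g$ has $\kappa^2=O(1/N)$. The constants $b$ and $n$ do not depend on $\varepsilon$.

By Lemma~\ref{lem:class}, $\varepsilon G$ belongs to an equivalent equation with at most $N$ delays. From now on $X$, $Y$, $y_0$ and $\cC$ refer to that equation. By \eqref{eq:Y}, the process $Z(t)=e^{-\alpha t/2}\Pi Y(t)$ solves \eqref{eq:Z} with kernel $\varepsilon g$ and $z_0(t)=e^{-\alpha t/2}\Pi y_0(t)$.

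Condition \eqref{eq:normal} holds unless $\Pi y_0\equiv0$, and this relation defines a closed subspace of $\cC$. To see that it is proper, choose $\xi\notin\ker\Pi$ and consider the histories $\max(1+k\theta,0)\,\xi$. As $k\to\infty$, the corresponding functions $y_0$ converge pointwise to $\varepsilon G\xi$, and $\Pi G\xi\not\equiv0$ by \eqref{eq:P}.

For a history outside this subspace, Theorem~\ref{thm:lower} gives
\[
\liminf_{t\to\infty}\frac{\log M(t)}t\geq-C_0nb^4\kappa^2\geq-\frac{2C}N\qquad\text{a.s.},
\]
with $C$ independent of $N$. The conditional mean $\E[X(s)\mid\cF_t]$ equals $X(s)$ for $s\leq t$ and $e^{A(s-t)}X(t)$ for $s\geq t$. Hence $|f_t(u)|$ is bounded by a constant multiple of $e^{-\alpha t/2}e^{-\vartheta u}\|X_t\|_{\cC}$. Thus $M(t)$ is bounded by a constant multiple of $e^{-\alpha t}\|X_t\|_{\cC}^2$, and the theorem follows.
\end{proof}

Together with Lemmas~\ref{lem:PF} and~\ref{lem:empty}, this proves \eqref{eq:main1}. The next theorem proves \eqref{eq:main2}. It places no restriction on the lengths or the spacing of the delays.

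\begin{theorem}[Optimality of the order $1/N$]\label{thm:sharp}
Suppose that \eqref{eq:model} has a single channel and that $\cZ_s\neq\varnothing$. There is $c>0$ such that, for every $N\geq1$, every equivalent equation with at most $N$ delays has top exponent at most $\alpha/2-c/N$.
\end{theorem}
\begin{proof}
Let the unit vector $v$ span the channel, and put $g(t)=e^{-\alpha t/2}v^TG(t)v$. The range of $\Phi_\alpha$ lies in the span of $vv^T$, and $\Phi_\alpha(vv^T)=(\int g^2)\,vv^T$. Since $r(\alpha)=1$, we have $\int g^2=1$.

An equivalent equation with at most $N$ delays corresponds to a sign function $\varepsilon$ with at most $N+J$ jumps, and it has the same channel. Its diffusion coefficient is therefore $Y(t)=e^{\alpha t/2}Z(t)v$, where $Z$ solves \eqref{eq:Z} with the scalar kernel $\varepsilon g$. The total variation of $\varepsilon g$ exceeds that of $g$ by at most $2(N+J)\sup|g|$. So $\varepsilon g$ satisfies the hypotheses of Theorem~\ref{thm:upper}, with $C_1$ and $\vartheta$ depending only on the original equation.

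If $y_0\equiv0$, then $Y\equiv0$. Otherwise Theorem~\ref{thm:upper} applies. In both cases
\[
\int_0^\infty e^{-(\alpha-2c/N)t}|Y(t)|^2\,dt<\infty\qquad\text{a.s.},
\]
where $c>0$ depends only on the original equation. Decrease $c$ so that $2c<\alpha-\alpha_A$, and apply Lemma~\ref{lem:path}.
\end{proof}

We call an equation \emph{almost surely stable} if $X(t)\to0$ almost surely for every history.

\begin{corollary}[The limit of the mean-square criterion]\label{cor:criterion}
If $\alpha<0$, every equation equivalent to \eqref{eq:model} is almost surely stable. If $\alpha>0$, some equivalent equation has an almost surely unbounded solution.

If \eqref{eq:model} has a single channel, then all equivalent equations are almost surely stable if and only if
\begin{enumerate}
\item[(i)] $A$ is Hurwitz, and
\item[(ii)] $c_s$ has no zero in the open half-plane $\Re z>0$.
\end{enumerate}
\end{corollary}
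\begin{proof}
The first assertion follows from Lemma~\ref{lem:PF}. The second follows from Theorem~\ref{thm:main} if $\cZ_s\neq\varnothing$, and from Lemma~\ref{lem:empty} otherwise.

Suppose there is a single channel and that (i) and (ii) hold. Then either $\alpha<0$, or $\alpha=0>\alpha_A$. In the latter case $\cZ_s\neq\varnothing$, and every equivalent equation has a negative top exponent by Theorem~\ref{thm:sharp}.

Conversely, if all equivalent equations are almost surely stable, then $\alpha\leq0$. This gives (ii) and $\alpha_A\leq0$. If $\alpha_A=0$, then $\cZ_s=\varnothing$, and Lemma~\ref{lem:empty} provides a solution that does not tend to zero. Hence (i) holds.
\end{proof}

For a single channel, then, the whole improvement available over the criterion of \cite{AT} is to replace the closed half-plane by the open one.

\section{Examples and concluding remarks}
The first example applies the results to geometric Brownian motion. The second stays within the one-delay model of \cite{AT}. The third shows that the single-channel hypothesis cannot simply be dropped.

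\begin{example}[Growing martingales with the covariance of $e^{B(t)-t/2}$]
For $dX=X\,dB$ we have $G\equiv1$, $c_s(z)=1-1/z$, $\alpha=1$ and $\lambda=-1/2$. Up to the sign of $B$, the equivalent equations are
\begin{equation}\label{eq:alternating}
dX(t)=\Bigl(X(t)+2\sum_{j=1}^N(-1)^jX(t-\tau_j)\Bigr)dB(t).
\end{equation}
Take $\psi\equiv1$. By Lemma~\ref{lem:class}, for every choice of delays,
\[
\E X(t)=1,\qquad\E[X(s)X(t)]=e^{\min(s,t)}.
\]
Here $y_0\equiv\pm1$, so this history lies outside the exceptional subspace in Theorem~\ref{thm:main}. A suitable choice of at most $N$ delays therefore gives
\[
\liminf_{t\to\infty}\frac1t\log\|X_t\|_{\cC}\geq\frac12-\frac CN\qquad\text{a.s.}
\]
By Theorem~\ref{thm:sharp}, no choice of at most $N$ delays gives an exponent above $1/2-c/N$. Both constants are absolute.
\end{example}

\begin{example}[Loss of stability with one delay]
Let $\tau\geq1$ be an integer, and let $X$ solve the second equation in \eqref{eq:pair} with $\psi\neq0$. We claim that, for an absolute constant $C$,
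\begin{equation}\label{eq:onedelay}
\limsup_{t\to\infty}\frac1t\log|X(t)|\geq-\frac{C+\log(\tau+1)}{2\tau}\qquad\text{a.s.}
\end{equation}

To prove this, fix $s\in[0,1]$ and consider $d\xi=(\xi-2\varphi)\,dB$. Here $\xi(0)$ is deterministic, and $\varphi$ is a bounded measurable deterministic function that vanishes after time $s$. The process $Z(t)=e^{-t/2}(\xi(t)-2\varphi(t))$ solves \eqref{eq:Z} with $g(t)=e^{-t/2}$. We have $M(s)=e^{-s}\xi(s)^2$ and
\[
M(0)\geq\frac1e\Bigl(\xi(0)^2+\int_0^s(\xi(0)-2\varphi)^2\,dt\Bigr)\geq\frac2{3e}\Bigl(\xi(0)^2+\int_0^s\varphi^2\,dt\Bigr).
\]
By Theorem~\ref{thm:lower} there is an absolute constant $K\geq1$ such that, with the convention $0^{-p}=\infty$,
\[
\E|\xi(s)|^{-2p}\leq K\Bigl(\xi(0)^2+\int_0^s\varphi^2\,dt\Bigr)^{-p}.
\]

Put $I_j=\int_j^{j+1}X(t)^2\,dt$. For an integer $j\geq0$, the delayed term on $[j,j+1]$ is $\cF_j$-measurable, so the last estimate applies conditionally on $\cF_j$. Using it once with $s=1$, and once together with Jensen's inequality in $s$, we get
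\begin{equation}\label{eq:two}
\E\bigl[|X(j+1)|^{-2p}\mid\cF_j\bigr]\leq KI_{j-\tau}^{-p},\qquad\E\bigl[I_j^{-p}\mid\cF_j\bigr]\leq K|X(j)|^{-2p}.
\end{equation}
Let $V_k=X(k\tau)^2+\sum_{j=k\tau}^{(k+1)\tau-1}I_{j-\tau}$. For each of its $\tau+1$ terms $T$,
\[
\E[V_{k+1}^{-p}\mid\cF_{k\tau}]\leq K^2T^{-p}.
\]
Indeed, for $T=X(k\tau)^2$ we use the second inequality in \eqref{eq:two} and $V_{k+1}\geq I_{k\tau}$. For $T=I_{j-\tau}$, the first inequality controls $X(j+1)^2$. This is a term of $V_{k+1}$ if $j+1=(k+1)\tau$. Otherwise the second inequality controls the term $I_{j+1}$ of $V_{k+1}$.

The largest term of $V_k$ is at least $V_k/(\tau+1)$. Hence $(K^2(\tau+1)^p)^{-k}V_k^{-p}$ is a nonnegative supermartingale, and so is almost surely bounded. Since $V_k\leq(\tau+1)\|X_{k\tau}\|_{\cC}^2$, this proves \eqref{eq:onedelay}.

Multiplying the solutions of \eqref{eq:pair} by $e^{t/4}$ gives the equivalent equations
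\begin{align*}
dX(t)&=\tfrac14X(t)\,dt+X(t)\,dB(t),\\
dX(t)&=\tfrac14X(t)\,dt+\bigl(X(t)-2e^{\tau/4}X(t-\tau)\bigr)\,dB(t).
\end{align*}
Both have $\Theta=0$ and the same characteristic matrix. Every solution of the first tends to zero almost surely. For all sufficiently large integers $\tau$, every solution of the second with a nonzero history is almost surely unbounded.
\end{example}

\begin{example}[Noise of rank two]
Take $d=2$, $J=0$ and
\[
A=-\tfrac12I_2,\qquad\Sigma_0=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
Then $\alpha_A=-1$ and $\cZ_s=\{0\}$. It\^o's formula shows that $|X(t)|$ is constant, so $\lambda=\alpha/2=0$. Thus Theorem~\ref{thm:sharp} and the last part of Corollary~\ref{cor:criterion} do not extend to arbitrary diffusion matrices.
\end{example}

\begin{remark}[Scope]
Equivalent equations share their Volterra kernel, characteristic roots and pole orders. Their solutions have identical covariances for the histories in Lemma~\ref{lem:class}, which describe a system that runs without noise until time zero. For other histories the forcing terms in \eqref{eq:y} may differ. Delay is essential to the phenomenon, since two equivalent equations without delay differ only in the sign of $\Sigma_0$ and have the same law.

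We have not optimised the constants, and we do not determine whether $N(\alpha/2-\lambda_N)$ converges. For equations without a single channel we prove \eqref{eq:main1}, but we do not characterise those for which \eqref{eq:main2} also holds.
\end{remark}

\end{document}
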